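# ONE-LEVEL ENERGY OF A SMOOTHNESS DEFECT: THE OPTIMAL ORDER FOR SMOOTH COMPACTLY SUPPORTED WAVELETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For piecewise-smooth densities, the consistency of the smoothness estimator of Dziedziul and Ćmiel rests on a lower bound for the energy that a jump of the $m$-th derivative leaves at one resolution level. We determine how far the constant in this bound can be raised by the choice of a real, compactly supported orthonormal wavelet. For fixed $r\ge m+1$, the best constant over $r$-regular wavelets of support length at most $S$ has exact order $(S/\sqrt{\log S})^{2m+1}$ as $S\to\infty$. Without regularity, and for $m=0$, it is asymptotic to $S/12$. For extremal phase Daubechies wavelets of order $N\to\infty$, the constant tends to a finite limit at the rate $(N\log N)^{-1/2}$, and it is not eventually monotone.

**Mathematics Subject Classification.** 42C40, 62G05.

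**Keywords and phrases.** Wavelets, smoothness parameter, extremal problem, Daubechies filters.

## 1. Introduction

Let $\psi$ be a real, compactly supported orthonormal wavelet with at least $m+1$ vanishing moments, where $m\ge0$. Put

$$\Psi(x)=\frac1{m!}\int_x^\infty (u-x)^m\psi(u)\,du,\qquad F_{\psi,m}(x)=\sum_{k\in\mathbb Z}\Psi(x-k)^2,\qquad \kappa_m(\psi)=\min_x F_{\psi,m}(x).$$

Throughout, $\nu=2m+1$. Suppose that the only defect of a smooth density is a jump of size $\Delta$ in its $m$-th derivative at a point $a$. The sum of its squared wavelet coefficients at level $j$ is then $2^{-j\nu}(\Delta^2F_{\psi,m}(2^ja)+o(1))$. Thus $\kappa_m(\psi)$ is the best constant in a lower bound for this energy that holds for every location of the defect.

Dziedziul and Ćmiel [6], continuing [7], used such a lower bound to prove that their smoothness estimator is strongly consistent for piecewise-smooth densities. They plotted $F_{\psi,0}$ for the Daubechies wavelets DB2–DB20, sorted the graphs by shape, and observed that higher orders give a better bound. The same function controls the constants in the smoothness test of Ćmiel, Dziedziul and Wolnik [3], who point out that a longer support has a practical cost. This leads to the question of how large $\kappa_m(\psi)$ can be for a given support length.

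Our main result answers it, up to constant factors, under the regularity assumption of [6]. For fixed $r\ge m+1$ and $S\to\infty$,

$$\sup\{\kappa_m(\psi):\ \psi\text{ is } r\text{-regular, of support length at most } S\}\asymp\Big(\frac{S}{\sqrt{\log S}}\Big)^{2m+1}. \tag{1.1}$$

The logarithm is caused by regularity: for $m=0$ the supremum over all wavelets is $S/12+O(\sqrt S)$. It is classical that $r$-regularity forces $r+1$ vanishing moments ([5], Cor. 5.5.2). We show that any fixed positive Sobolev regularity also forces $\hat\psi$ to be small up to frequencies of order $\sqrt{\log S}/S$, as if $\psi$ had about $\sqrt{\log S}$ vanishing moments. An explicit family of smooth wavelets shows that this order is optimal.

Daubechies wavelets are far from the optimum (1.1). The closest earlier results concern the mean of $F_{\psi,m}$, which equals $\|\Psi\|_2^2$. Its limit for Daubechies wavelets follows from the work of Babenko and Spektor [1]; see also [11, 12]. We obtain the leading oscillating term of $F_{\psi,m}$. Its shape is governed by a single angle, which rotates with the order. Consequently the improvement observed in [6] holds as a trend, but it is reversed infinitely often from one order to the next. The limiting filter phase that determines the rotation is known from Kateb and Lemarié-Rieusset [9] and Shen and Strang [10].

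Section 2 contains the basic formulas and the bound $S/12$. Section 3 proves (1.1), and Section 4 treats Daubechies wavelets. Section 5 gives the consequences for the estimator.

## 2. The energy function

By a *wavelet* we mean an orthonormal wavelet associated with a real, compactly supported orthonormal scaling function $\phi$. We write $\hat\phi(\omega)=\int\phi(x)e^{-i\omega x}dx$ and normalize $\hat\phi(0)=1$. Signs and integer translations do not change $F_{\psi,m}$. For a wavelet of support length at most $S$ we may therefore assume that

$$\hat\phi(2\xi)=m_0(\xi)\hat\phi(\xi),\qquad \hat\psi(2\xi)=e^{-i\xi}\,\overline{m_0(\xi+\pi)}\,\hat\phi(\xi),\qquad m_0(\xi)=\sum_{k=0}^S h_ke^{-ik\xi}, \tag{2.1}$$

with $\operatorname{supp}\phi\subset[0,S]$. The wavelet is *$r$-regular* if $\phi$ has bounded derivatives up to order $r$. The letters $c,C$ denote positive constants that may change from line to line.

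We use the following facts from [5], Chapter 6. The function $M=|m_0|^2$ is an even trigonometric polynomial of degree at most $S$, and

$$M\ge0,\qquad M(0)=1,\qquad M(\xi)+M(\xi+\pi)=1. \tag{2.2}$$

For every $\omega$,

$$|\hat\phi(\omega)|^2=\prod_{j\ge1}M(2^{-j}\omega),\qquad \sum_l|\hat\phi(\omega+2\pi l)|^2=\sum_l|\hat\psi(\omega+2\pi l)|^2=1. \tag{2.3}$$

Conversely, an even trigonometric polynomial of degree at most $S$ that satisfies (2.2) and is positive on $[-\pi/2,\pi/2]$ comes from a wavelet of support length at most $S$.

For the Daubechies wavelet of order $N$ and $0\le\xi\le\pi$,

$$M_N(\xi)=b_N\int_\xi^\pi\sin^{2N-1}v\,dv=\frac12+\frac{\cos\xi}2\sum_{k=0}^{N-1}\binom{2k}{k}4^{-k}\sin^{2k}\xi, \tag{2.4}$$

where $b_N\asymp\sqrt N$ and $b_{N+1}/b_N=1+1/(2N)$. A change of variable gives, for $0\le u\le\pi/2$,

$$M_N(\pi/2+u)=b_N\cos^{2N}u\int_0^1\frac{v^{2N-1}\,dv}{\sqrt{1-v^2\cos^2u}}. \tag{2.5}$$

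The integral decreases in $u$. Its part over $v\ge1-1/N$ is at least $cN^{-1}(2/N+u^2)^{-1/2}$. Hence

$$\frac{c\,\cos^{2N}u}{1+\sqrt N u}\le M_N(\pi/2+u)=1-M_N(\pi/2-u)\le\frac12\cos^{2N}u. \tag{2.6}$$

For a general wavelet put

$$G(\omega)=1-|\hat\phi(\omega)|^2.$$

This function extends to an entire function of exponential type at most $S$, and $0\le G(\omega/2)\le G(\omega)\le1$ on $\mathbb R$. Bernstein's inequality [2] gives $|G^{(k)}|\le S^k$. If $\psi$ has $m+1$ vanishing moments, then $1-M$ and $G$ vanish at zero to order at least $\nu+1$.

**Lemma 2.1.** *Let $\psi$ have $m+1$ vanishing moments, and let $F=F_{\psi,m}$ and $\overline F=\int_0^1F$. Then*

$$F(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_l\hat\Psi(\omega+2\pi l)e^{2\pi ilx}\Big|^2d\omega,\qquad \hat\Psi(\omega)=\frac{\hat\psi(\omega)}{(-i\omega)^{m+1}}, \tag{2.7}$$

$$\overline F=\frac{1-2^{-\nu}}{\pi}\int_0^\infty\frac{G(\omega)}{\omega^{\nu+1}}\,d\omega\ \ge\ \gamma_m:=\frac{1-2^{-\nu}}{\nu\pi^{\nu+1}}, \tag{2.8}$$

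$$\sqrt{\max F}-\sqrt{\min F}\le1. \tag{2.9}$$

*Proof.* The function $\Psi$ is continuous and compactly supported, and $\Psi^{(m+1)}=(-1)^{m+1}\psi$. Poisson summation and Parseval's identity give (2.7).

For $|\omega|\le\pi$ we have $\sum_{l\ne0}|\omega+2\pi l|^{-\nu-1}\le1/4$. By (2.3) and the Cauchy–Schwarz inequality, the terms with $l\ne0$ in (2.7) have total modulus at most $1/2$. The remaining term does not depend on $x$. This proves (2.9).

The equality in (2.8) follows from $\overline F=\|\Psi\|_2^2$ and $|\hat\psi(\omega)|^2=G(\omega)-G(\omega/2)$. Finally, $G-\mathbb 1_{(\pi,\infty)}$ has integral zero over $(0,\infty)$, and its product with $\omega^{-\nu-1}-\pi^{-\nu-1}$ is nonnegative. This gives the inequality in (2.8). □

We first settle the case of a jump when no regularity is required.

**Theorem 2.2.** *Every wavelet of support length at most $S$ satisfies $\int_0^1F_{\psi,0}\le S/12$. Equality holds only for the Haar wavelet with $S=1$. For every odd $S$ the supremum of the left side is $S/12$. Consequently the supremum of $\kappa_0(\psi)$ over wavelets of support length at most $S$ is $S/12+O(\sqrt S)$.*

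*Proof.* The function $g(\omega)=G(\omega)/\omega^2$ is integrable and of exponential type at most $S$, so its Fourier transform vanishes outside $(-S,S)$. By (2.8) and Poisson summation,

$$\overline F=\frac1{4\pi}\int_{\mathbb R}g=\frac1{2S}\sum_kg\Big(\frac{2\pi k}S\Big)\le\frac1{2S}\Big(g(0)+\frac{S^2}{12}\Big). \tag{2.10}$$

The product formula gives $g(0)=-M''(0)/6$. Bernstein's inequality for $M-1/2$ gives $|M''|\le S^2/2$. Hence $\overline F\le S/12$.

Equality forces $\hat\phi(2\pi k/S)=0$ for all $k\ne0$. Then $\phi=S^{-1}\mathbb 1_{[0,S]}$, and $\|\phi\|_2=1$ gives $S=1$.

For odd $S$ and $0<t<1$, the polynomial $(1-t)\cos^2(S\xi/2)+t\cos^2(\xi/2)$ satisfies (2.2) and is positive on $[-\pi/2,\pi/2]$. As $t\to0$, the corresponding $G$ tends pointwise to $1-\sin^2(S\omega/2)/(S\omega/2)^2$. For this limit the expression in (2.10) equals $S/12$, so Fatou's lemma shows that the bound is approached. The last assertion follows from (2.9). □

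## 3. Smooth wavelet case

**Theorem 3.1.** *Fix an integer $m\ge0$.*

(i) *For every $s>0$ there are $C$ and $S_0$, depending only on $m$ and $s$, with the following property. If $S\ge S_0$, and $\psi$ has support length at most $S$, has $m+1$ vanishing moments, and has its scaling function in the Sobolev space $H^s(\mathbb R)$, then*

$$\max_xF_{\psi,m}(x)\le C\Big(\frac S{\sqrt{\log S}}\Big)^{2m+1}.$$

(ii) *For every integer $r\ge m+1$ there are $c>0$ and $S_0$, depending only on $m$ and $r$, such that for every $S\ge S_0$ some $r$-regular wavelet of support length at most $S$ satisfies*

$$\min_xF_{\psi,m}(x)\ge c\Big(\frac S{\sqrt{\log S}}\Big)^{2m+1}.$$

**Remark 3.2.** Part (i) with $s=1$ and part (ii) give (1.1). Part (i) requires no bound on the Sobolev norm of $\phi$.

The upper bound rests on the next lemma. Its proof uses the Markov chain attached to a low-pass filter, a tool developed by Conze and Raugi [4] and Gundy [8].

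**Lemma 3.3.** *Let $\phi\in H^s(\mathbb R)$ with $s>0$. For every integer $J\ge1$ there is $\omega_*\in[2^{-J-1}\pi,2^{-J}\pi]$ such that*

$$G(2^{-i}\omega_*)\le4^{-sJ}\qquad\text{for all } i\ge0.$$

*Proof.* Let $\varepsilon$ be the minimum of $G$ on this interval. Since $G(\omega/2)\le G(\omega)$, it suffices to show that $\varepsilon\le4^{-sJ}$.

Fix $\xi_0\in[\pi/2,\pi]$. By (2.3) there is a random variable $\Omega$ that equals $\xi_0+2\pi l$ with probability $|\hat\phi(\xi_0+2\pi l)|^2$. Let $\xi_j\in(-\pi,\pi]$ be congruent to $2^{-j}\Omega$ modulo $2\pi$. We have

$$|\hat\phi(\Omega)|^2=M(\xi_1)\cdots M(\xi_j)\,|\hat\phi(2^{-j}\Omega)|^2.$$

Therefore, given $\xi_0,\dots,\xi_j$, the variable $2^{-j}\Omega$ equals $\xi_j+2\pi l$ with probability $|\hat\phi(\xi_j+2\pi l)|^2$. In particular $(\xi_j)$ is a Markov chain. At each step either $\xi_{j+1}=\xi_j/2$ or $|\xi_{j+1}|\ge\pi/2$. For all large $j$ we have $\xi_j=2^{-j}\Omega$, so $\xi_j\to0$.

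Put

$$\mathcal U=\{|\xi|\ge\pi/2\},\qquad \mathcal O=\{2^{-J-1}\pi\le|\xi|<2^{-J}\pi\}.$$

Since $|\xi_{j+1}|\ge|\xi_j|/2$, after every visit to $\mathcal U$ the chain must reach $\mathcal O$, and this takes at least $J$ steps. If $\xi_j\in\mathcal O$, then $2^{-j}\Omega\ne\xi_j$ with conditional probability $G(\xi_j)\ge\varepsilon$. On that event some later step is not a halving, so the chain returns to $\mathcal U$.

By the strong Markov property, with probability at least $\varepsilon^k$ the chain is in $\mathcal U$ at some time $j\ge kJ$. On this event $|\Omega|\ge2^j|\xi_j|\ge2^{kJ}$. Integrating over $\xi_0$, we get

$$\frac\pi2\,\varepsilon^k\le\int_{|\omega|\ge2^{kJ}}|\hat\phi(\omega)|^2d\omega\le4^{-skJ}\int_{\mathbb R}|\omega|^{2s}|\hat\phi(\omega)|^2d\omega.$$

Take $k$-th roots and let $k\to\infty$. □

*Proof of Theorem 3.1 (i).* Put

$$J=\lfloor\tfrac12\log_2S\rfloor,\qquad d=\Big\lfloor\sqrt{\tfrac s2\log_2S}\Big\rfloor,\qquad h=\frac d{6S}.$$

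For large $S$ we have $d\ge1$ and $h\le2^{-J-1}\pi$. Lemma 3.3 then provides points $\omega_i=2^{1-i}\omega_1$, $1\le i\le d$, with $h/2<\omega_1\le h$ and

$$G(\omega_i)\le4^{-sJ}\le4^s2^{-2d^2}.$$

We interpolate $g(\omega)=G(\omega)/\omega^{\nu+1}$ at these points. They exceed $2^{-d}h$ and are at least $2^{-d}h$ apart. Hence the Lagrange basis polynomials are bounded by $2^{d^2}$ on $[0,h]$. The interpolating polynomial is bounded there by

$$d\,2^{d^2}\cdot4^s2^{-2d^2}\,(6S\,2^d)^{\nu+1}\le2^{-d}S^{\nu+1},$$

provided $S\ge S_0(m,s)$.

The interpolation error at $\omega\in[0,h]$ is $g[\omega_1,\dots,\omega_d,\omega]\prod_i(\omega-\omega_i)$. This divided difference equals the divided difference of $G$ at the same points together with $0$, repeated $\nu+1$ times. By Bernstein's inequality its modulus is at most $S^{\nu+1+d}/d!$. So the error is at most

$$S^{\nu+1}\frac{(Sh)^d}{d!}\le S^{\nu+1}(e/6)^d\le2^{-d}S^{\nu+1}.$$

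We have proved that

$$|\hat\psi(\omega)|^2\le G(\omega)\le2^{1-d}(S\omega)^{\nu+1}\qquad\text{for } 0\le\omega\le\frac d{6S}. \tag{3.1}$$

Using $G\le1$ for $\omega>h$, we obtain from (2.8)

$$\overline F\le h\,2^{1-d}S^{\nu+1}+h^{-\nu}\le C(S/d)^{\nu}.$$

Inequality (2.9) completes the proof. □

For part (ii) we perturb a Daubechies filter at frequencies of order $2^{-J}$. Lemma 3.3 shows that the perturbation must almost vanish on a geometric sequence. The next lemma achieves this at a cost of order $\sqrt J$ in the degree.

**Lemma 3.4.** *For all large $J$ there is a real, even, $\pi$-periodic trigonometric polynomial $T$ of degree at most $4\lceil\sqrt J\rceil$ such that:*

(a) $|T|\le1$ *on $\mathbb R$;*

(b) $|T|\ge c$ *on $[\pi/3,2\pi/5]$, where $c>0$ is absolute;*

(c) $|T(t)|\le2^{-J/4}$ *whenever $|t-2^i\pi|\le2^{-J/3}$ for some $i\in\mathbb Z$.*

*Proof.* Let $d=\lceil\sqrt J\rceil$ and $y_i=\sin^2(2^{-i}\pi)$. Define

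$$P(y)=\sum_{k=d}^{2d}\binom{2d}ky^k(1-y)^{2d-k},\qquad U(y)=P(y)\prod_{i=1}^d\Big(1-\frac{y_i}y\Big),\qquad T(t)=\frac18U(\sin^2t).$$

Since $y^d$ divides $P$, the function $U$ is a polynomial of degree at most $2d$. As a binomial tail probability, $P$ satisfies $0\le P(y)\le\min(1,4y)^d$ on $[0,1]$, and $P(y)\ge1/2$ for $y\ge1/2$. Thus

$$|U(y)|\le\prod_{i=1}^d\min(1,4y)\max(1,y_i/y),\qquad 0<y\le1. \tag{3.2}$$

The $i$-th factor is at most $\max(1,4y_i)$. As $y_1=1$, $y_2=1/2$ and $y_3<1/4$, this gives (a).

For $t\in[\pi/3,2\pi/5]$ we have $3/4\le\sin^2t\le0.91$. Since $\prod_{i\ge2}(1-4y_i/3)>0$, this gives (b).

If $y\le y_d$, the $i$-th factor in (3.2) is at most $4y_i$. For large $J$ it follows that

$$|U(y)|\le(4\pi^2)^d2^{-d(d+1)}\le2^{-J/3},\qquad 0\le y\le y_d.$$

Each number $\sin^2(2^i\pi)$, $i\in\mathbb Z$, is either a zero of $U$ or lies in $[0,y_d]$. Hence $|T(2^i\pi)|\le2^{-J/3}$. Bernstein's inequality gives $|T'|\le4d$, and $(4d+1)2^{-J/3}\le2^{-J/4}$ for large $J$. This proves (c). □

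*Proof of Theorem 3.1 (ii).* Fix $q=26(r+2)$. For large $J$ put $N=2^J$ and

$$B(\xi)=\frac14\Big[T(2^J\xi)\,\sin(2^J\xi)\,\frac{\sin(2^J\xi)}{2^J\sin\xi}\Big]^{2q},\qquad M(\xi)=M_N(\xi)-B(\xi)\cos\xi.$$

*Step 1: the wavelet.* The function $B$ is an even, $\pi$-periodic trigonometric polynomial, with $0\le B\le1/4$ and $B(\xi)=O(\xi^{2q})$ at zero. Hence $M(\xi)+M(\xi+\pi)=1$, and $1/4\le M\le1$ on $[-\pi/2,\pi/2]$. So $M$ satisfies (2.2) and comes from a wavelet. This wavelet has at least $q$ vanishing moments. Its support length is at most $C\sqrt J\,2^J$, with $C$ depending only on $r$.

*Step 2: the energy.* By Lemma 3.4 (b), if $2^J\xi\in[\pi/3,2\pi/5]$, then

$$G(2\xi)\ge1-M(\xi)\ge B(\xi)\cos\xi\ge c,$$

with $c$ independent of $J$. Now (2.8) gives $\overline F\ge c\,2^{J\nu}$. By (2.9), for large $J$,

$$\min F\ge c\,2^{J\nu}. \tag{3.3}$$

*Step 3: regularity.* As in [5], Section 7.1, we estimate the product in (2.3) along orbits of the doubling map. We keep only the factors whose argument is within $\pi/3$ of $\pi$ modulo $2\pi$.

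For $0\le u\le\pi/3$ put $w(u)=M(\pi\pm u)=1-M(u)$. By (2.6),

$$0\le w(u)\le\tfrac12\sin^{2N}u+B(u).$$

For large $J$ we also have $\sin^{2N}u\le\min(u^{2q},2^{-qJ/2})$ on this interval.

For $u>0$ let $\ell(u)\ge1$ be the integer with $2^{\ell(u)}u\in[2\pi/3,4\pi/3)$. Put $u'=|2^{\ell(u)}u-\pi|$, so that $u'\in[0,\pi/3]$. We claim that

$$w(u)\le2^{-q(\ell(u)-3J)},\qquad w(u)\,w(u')\le2^{-qJ/2}. \tag{3.4}$$

Write $\ell=\ell(u)$. The first inequality is trivial if $\ell\le3J$. Otherwise $2^Ju\le2^{J+3-\ell}\le2^{-\ell/2}$, and it follows from $w(u)\le(2^Ju)^{2q}$.

For the second inequality, suppose first that $u\ge2^{-2J/3}$. Then $(2^J\sin u)^{-1}\le2^{-J/4}$ for large $J$, so $w(u)\le2^{-qJ/2}$. The same argument applies to $u'$. In the remaining case both $u$ and $u'$ are below $2^{-2J/3}$. Then $2^{-\ell}<u<2^{-2J/3}$, and

$$|2^Ju-2^{J-\ell}\pi|=2^{J-\ell}u'\le2^{-J/3}.$$

Lemma 3.4 (c) again gives $w(u)\le2^{-qJ/2}$. Since $w\le1$, this proves (3.4).

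Let $\omega\ge2\pi$. Choose $j_1\ge1$ with $2^{-j_1}\omega\in[2\pi/3,4\pi/3)$, and define

$$u_1=|2^{-j_1}\omega-\pi|,\qquad u_{i+1}=u_i',\qquad j_{i+1}=j_i-\ell(u_i).$$

Then $2^{-j_i}\omega\equiv\pi\pm u_i\pmod{2\pi}$. If some $u_i$ with $j_i\ge1$ is zero, then $\hat\phi(\omega)=0$. Otherwise let $k$ be the last index with $j_k\ge1$. We have

$$|\hat\phi(\omega)|^2\le\Pi:=\prod_{i=1}^kw(u_i),\qquad\sum_{i=1}^k\ell(u_i)\ge j_1\ge\log_2\omega-3.$$

The first inequality in (3.4) gives $\Pi\le2^{3qJk-qj_1}$. The second, applied to disjoint consecutive pairs, gives $\Pi\le2^{-qJ(k-1)/4}$. Multiplying the first bound by the twelfth power of the second, we get

$$\Pi^{13}\le2^{3qJ-qj_1}.$$

Hence $|\hat\phi(\omega)|\le C_J|\omega|^{-q/26}=C_J|\omega|^{-r-2}$. Therefore $\phi\in C^r(\mathbb R)$, and the wavelet is $r$-regular.

Finally, given a large $S$, take the largest $J$ with $C\sqrt J\,2^J\le S$. Then $2^J\ge cS/\sqrt{\log S}$, and (3.3) finishes the proof. □

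## 4. Daubechies wavelet case

Let $\psi_N$ be the extremal phase Daubechies wavelet of order $N$. Thus $|m_0|^2=M_N$, and $\sum_kh_kz^k$ has no zeros in $|z|<1$. Reversing the filter reflects $F_{\psi_N,m}$ and does not change its minimum. Define

$$\theta=\sum_{j\ge1}\vartheta(2^{-j}\pi),\qquad\vartheta(\xi)=\frac{\sin\xi}\pi\int_{\pi/2}^\pi\frac{-\log\sin^2v}{\cos\xi-\cos v}\,dv.$$

For $0<\xi\le\pi/2$ we have

$$0<\vartheta(\xi)\le\frac{2\sin\xi}\pi\int_0^1\frac{-\log y}{1-y^2}\,dy=\frac\pi4\sin\xi.$$

It follows that $0<\theta<\pi$.

**Theorem 4.1.** *Fix $m\ge0$. There are real numbers $\alpha_N$ with $\alpha_{N+1}-\alpha_N\to\theta$ such that, uniformly in $x$ as $N\to\infty$,*

$$F_{\psi_N,m}(x)=\gamma_m+\frac{\sqrt2}{\pi^{\nu+1}\sqrt{N\log N}}\Big(\cos(2\pi x-\alpha_N)-2^{-\nu}\cos(4\pi x-\alpha_N)+o(1)\Big).$$

**Remark 4.2.** The limit $\gamma_m$ is the universal lower bound for the mean in (2.8). In this sense high order Daubechies wavelets are asymptotically the least favourable ones. For a jump, $\gamma_0=1/(2\pi^2)\approx0.0507$.

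*Proof.* Write $M=M_N$ and $F=F_{\psi_N,m}$.

*Step 1: reduction to one integral.* We have

$$|\hat\psi(\omega)|^2=(1-M(\omega/2))\prod_{j\ge2}M(2^{-j}\omega).$$

By (2.6), up to an error $O(e^{-cN})$, this equals $1-M(\omega/2)$ on $[3\pi/4,5\pi/4]$, equals $1$ on $[5\pi/4,3\pi/2]$, and equals $M(\omega/4)$ on $[3\pi/2,5\pi/2]$. On the first and third intervals, the deviation of these expressions from $\mathbb 1_{[\pi,2\pi]}$ is odd about the midpoint. At distance $t$ from the midpoint it is at most $e^{-Nt^2/16}$ in modulus. With $\mathcal B=\{3\pi/4\le|\omega|\le5\pi/2\}$ and $\int|\hat\psi|^2=2\pi$, we conclude that

$$\int_{\mathbb R\setminus\mathcal B}|\hat\psi|^2=O(e^{-cN}),\qquad\frac1{2\pi}\int_{\mathcal B}|\hat\Psi|^2=\gamma_m+O(1/N).$$

Also $|\hat\psi(\omega)|^2\le\sin^{2N}(\omega/2)$ for $|\omega|\le3\pi/4$. By the Cauchy–Schwarz argument of Lemma 2.1, replacing $\hat\Psi$ by $\hat\Psi\mathbb 1_{\mathcal B}$ in (2.7) therefore changes $F$ by $O(e^{-cN})$, uniformly in $x$.

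After this replacement only the harmonics $0,\pm1,\pm2$ remain. For $l=1,2$ the coefficient of $e^{2\pi ilx}$ is

$$\frac1{2\pi}\int_{|t|\le l\pi/4}\hat\Psi(\pi l+t)\hat\Psi(\pi l-t)\,dt.$$

Put $\Phi(t)=\hat\phi(\pi+t)\hat\phi(\pi-t)$. From (2.1),

$$\hat\psi(\pi+t)\hat\psi(\pi-t)=-\Phi(t),\qquad\hat\psi(2\pi+2t)\hat\psi(2\pi-2t)=M(t)\Phi(t).$$

Consequently

$$F(x)=\gamma_m+\frac{(-1)^m}\pi\operatorname{Re}\big[I_N(e^{2\pi ix}-2^{-\nu}e^{4\pi ix})\big]+O(1/N),\qquad I_N=\int_{-\pi/4}^{\pi/4}\frac{\Phi(t)\,dt}{(\pi^2-t^2)^{m+1}}. \tag{4.1}$$

*Step 2: the phase.* Let $L=L_N=\log M_N$, and let

$$\tilde L(\xi)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^\pi L(v)\cot\frac{\xi-v}2\,dv$$

be its conjugate function, which is odd. The extremal phase property gives $m_0=\exp\frac12(L-i\tilde L)$ on $(-\pi,\pi)$. Hence $\Phi=|\Phi|e^{-i\Theta}$, where

$$\Theta(t)=\frac12\sum_{j\ge1}\big[\tilde L(2^{-j}(\pi+t))+\tilde L(2^{-j}(\pi-t))\big].$$

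Put $W=\log\log N$ and $\delta=W/\sqrt N$. We claim that

$$\tilde L''(\pi/2+u_0)=\frac{N\log N}\pi(1+o(1))\qquad\text{uniformly for }|u_0|\le\delta/4. \tag{4.2}$$

Write the argument of $L$ as $\pi/2+u$. By (2.6) we have $\|L\|_1=O(N)$ and

$$L(\pi/2+u)=-Nu_+^2+O(1+\sqrt N|u|+Nu^4),\qquad|u|\le1. \tag{4.3}$$

For $|u|\le\delta$, (2.4) and (2.6) give $L=O(W^2)$ and $L'=O(\sqrt NW)$. The identity $L''=-(2N-1)L'\tan u-(L')^2$ then gives $L''=O(NW^2)$ and $L'''=O(N^{3/2}W^3)$.

Let $\chi$ be a smooth periodic cutoff, equal to $1$ for $|u|\le\delta/2$ and to $0$ for $\delta\le|u|\le\pi$, with $\chi^{(k)}=O(\delta^{-k})$. The contribution of $\chi L$ to the left side of (4.2) is

$$O(\delta\|(\chi L)'''\|_\infty)=O(NW^4).$$

For $(1-\chi)L$ we differentiate the kernel twice. The resulting kernel is

$$\frac2{\pi(u_0-u)^3}+O(1)=-\frac2{\pi u^3}+O(1+\delta u^{-4}),\qquad\delta/2\le|u|\le\pi.$$

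By (4.3) this part contributes $\frac{2N}\pi\log(1/\delta)+O(N)$. This proves (4.2).

The same splitting with a fixed cutoff shows that a periodic integrable function $V$, smooth on $[-6/5,6/5]$, satisfies

$$\sup_{|\xi|\le1}|\tilde V^{(k)}(\xi)|\le C_k\big(\|V\|_1+\|V\|_{C^{k+1}[-6/5,\,6/5]}\big). \tag{4.4}$$

Thus $\tilde L''=O(N)$ on $[-1,1]$, and the terms with $j\ge2$ contribute $O(N)$ to $\Theta''$. Therefore $\Theta'(0)=0$ and, uniformly for $|t|\le\delta/2$,

$$\Theta''(t)=\lambda(1+o(1)),\qquad\lambda=\frac{N\log N}{4\pi}.$$

*Step 3: stationary phase.* On $[-\pi/4,\pi/4]$ we have $|\Phi|=A+O(e^{-cN})$, where

$$A(t)=\big[M(\tfrac{\pi+t}2)\,M(\tfrac{\pi-t}2)\big]^{1/2}\le e^{-Nt^2/8}.$$

The function $A$ is even and decreases in $|t|$, with $A(0)=1/2$. The Gaussian bound and the choice of $W$ give

$$I_N=\pi^{-\nu-1}\int_{|t|\le\delta/2}A(t)e^{-i\Theta(t)}dt+o(\lambda^{-1/2}).$$

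Fix $K>0$. On each of the intervals $K\lambda^{-1/2}\le|t|\le\delta/2$, the function $\Theta'$ is monotone and $|\Theta'|\ge K\sqrt\lambda/2$. Integration by parts bounds their contribution by $C/(K\sqrt\lambda)$. For $|t|\le K\lambda^{-1/2}$ we have $\Theta(t)=\Theta(0)+\lambda t^2/2+o(1)$, and $A(t)=1/2+o(1)$ because $M'=O(\sqrt N)$. Letting $N\to\infty$ and then $K\to\infty$, we obtain from the Fresnel integral

$$I_N=\frac{1+o(1)}{2\pi^{\nu+1}}\sqrt{\frac{2\pi}\lambda}\;e^{-i(\Theta(0)+\pi/4)}.$$

Together with (4.1), this gives the expansion in the theorem, with

$$\alpha_N=\frac\pi4+m\pi+\sum_{j\ge1}\tilde L_N(2^{-j}\pi).$$

*Step 4: the increments.* Let $R(\xi)=\log\sin^2\xi$ for $\pi/2\le|\xi|\le\pi$, and $R(\xi)=0$ for $|\xi|<\pi/2$. For an even function $V$,

$$\tilde V(\xi)=\frac{\sin\xi}\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{V(v)\,dv}{\cos v-\cos\xi}.$$

In particular $\tilde R=\vartheta$ on $[0,\pi/2]$. Put $V_N=L_{N+1}-L_N-R$.

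The ratio of the integrals in (2.5) for $N+1$ and $N$ lies in $[N/(N+1),1]$, because $(1-v^2\cos^2u)^{-1/2}$ increases in $v$. Hence $V_N(\pi/2+u)=O(1/N)$ for $0\le u<\pi/2$. For $-\pi/2\le u\le N^{-1/2}$, both $M_N$ and $M_{N+1}$ are bounded below by a positive constant. By (2.4) their difference is $O(N^{-1/2}|u|e^{-Nu^2})$. Since $R(\pi/2+u)=O(u_+^2)$ near $u=0$, we get

$$|V_N(\pi/2+u)|\le C\min(1/N,|u|),\qquad|u|<\pi/2.$$

Thus $\tilde V_N(\pi/2)=O(N^{-1}\log N)$. On $[-6/5,6/5]$ the function $V_N$ and its first two derivatives are exponentially small. By (4.4) and oddness, $\tilde V_N(\xi)=O(|\xi|/N)$ for $|\xi|\le1$. Summing over the points $2^{-j}\pi$ gives $\alpha_{N+1}-\alpha_N=\theta+O(N^{-1}\log N)$. □

**Corollary 4.3.** *Fix $m\ge0$. As $N\to\infty$,*

$$\gamma_m-\kappa_m(\psi_N)\asymp(N\log N)^{-1/2}.$$

*The set of $N$ for which $\kappa_m(\psi_{N+1})<\kappa_m(\psi_N)$ is infinite and has bounded gaps.*

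*Proof.* Let $\mu(\alpha)=\max_y[\cos y+2^{-\nu}\cos(2y+\alpha)]$. This function is continuous, even and $2\pi$-periodic, with values in $[1/2,3/2]$. Substituting $2\pi x=y+\alpha_N+\pi$ in Theorem 4.1, we get

$$\gamma_m-\kappa_m(\psi_N)=\frac{\sqrt2\,(\mu(\alpha_N)+o(1))}{\pi^{\nu+1}\sqrt{N\log N}}. \tag{4.5}$$

This proves the first assertion.

The function $\mu$ is strictly decreasing on $[0,\pi]$. Indeed, $\mu(\alpha)$ is the maximum of $\cos y+2^{-\nu}\cos z$ over $y,z\in[-\pi,\pi]$ with $z-2y\equiv\alpha\pmod{2\pi}$. Let $0\le\alpha'<\alpha\le\pi$. A maximizer for $\alpha$ has $|z-2y|\ge\alpha$, and multiplying it by $\alpha'/(z-2y)$ gives an admissible pair for $\alpha'$ with a strictly larger value. So $\mu$ takes each value at most twice on the circle.

Suppose that $\kappa_m(\psi_N)$ is nondecreasing on arbitrarily long blocks of integers. We may assume that their initial points $N_i$ tend to infinity and that $\alpha_{N_i}\to\alpha$ modulo $2\pi$. By (4.5), the sequence $\mu(\alpha+k\theta)$, $k\ge0$, is nonincreasing. A rotation is recurrent, so this sequence is constant. But $\alpha$, $\alpha+\theta$ and $\alpha+2\theta$ are distinct modulo $2\pi$, since $0<\theta<\pi$. This is a contradiction. □

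## 5. Estimation

Let $f$ be a density satisfying the assumptions of [6], Corollary 3.3. Thus $f$ has compact support, belongs to $C^{m-1}(\mathbb R)$ if $m\ge1$, is of class $C^{m+1}$ up to $a$ on each side of $a$, and has

$$\Delta=f^{(m)}(a^+)-f^{(m)}(a^-)\ne0.$$

Its $L^2$ smoothness parameter is $s^*=m+1/2$. Let $X_1,\dots,X_n$ be independent with density $f$, and let $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$. Put

$$\beta_{jk}=\int f\psi_{jk},\qquad\hat\beta_{jk}=\frac1n\sum_{i=1}^n\psi_{jk}(X_i),\qquad\hat s_j=-\frac{\log_2\|\hat\beta_{j\cdot}\|_2}j.$$

The following proposition refines the calculations in [6], Sections 3 and 4.

**Proposition 5.1.** *Let $\psi$ be a fixed $r$-regular wavelet with $r\ge m+1$. As $j\to\infty$,*

$$2^{j\nu}\|\beta_{j\cdot}\|_2^2=\Delta^2F_{\psi,m}(2^ja)+O(2^{-j}),\qquad n\,\mathbf E\|\hat\beta_{j\cdot}-\beta_{j\cdot}\|_2^2=2^j(1+o(1)). \tag{5.1}$$

*If $n\asymp2^{j(2r+1)}$, then almost surely*

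$$4^{-j(\hat s_j-s^*)}=\Delta^2F_{\psi,m}(2^ja)+o(1). \tag{5.2}$$

*Proof.* The function $f(x)-\Delta(x-a)_+^m/m!$ has a Lipschitz $m$-th derivative. Taylor's formula and the vanishing moments give, uniformly in $k$,

$$\beta_{jk}=\Delta\,2^{-j(m+1/2)}\Psi(2^ja-k)+O(2^{-j(m+3/2)}).$$

Only $O(2^j)$ coefficients are nonzero, and the main term is nonzero for $O(1)$ of them. This gives the first formula in (5.1).

Next,

$$n\,\mathbf E\|\hat\beta_{j\cdot}-\beta_{j\cdot}\|_2^2=2^j\int f(x)\sum_k\psi(2^jx-k)^2dx-\|\beta_{j\cdot}\|_2^2.$$

The function $\sum_k\psi(\cdot-k)^2$ is bounded and periodic with mean one, so the integral tends to one. This gives the second formula.

If $n\asymp2^{j(2r+1)}$, then $\sum_j2^{j\nu}\mathbf E\|\hat\beta_{j\cdot}-\beta_{j\cdot}\|_2^2<\infty$. Hence $2^{j\nu}\|\hat\beta_{j\cdot}-\beta_{j\cdot}\|_2^2\to0$ almost surely, and (5.2) follows. □

By (5.1), the sampling noise at level $j$ is asymptotically the same for all these wavelets. Let $n_j\in(0,\infty]$ be the value of $n$ at which its expected energy equals $\|\beta_{j\cdot}\|_2^2$. For smaller samples the noise exceeds the signal at that level, an effect discussed in [6], Section 5.

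**Corollary 5.2.** *Fix $r\ge m+1$. There are positive constants $c,C,S_0$, depending only on $m$ and $r$, such that the following holds for $S\ge S_0$. For every $r$-regular wavelet of support length at most $S$ and every density $f$ as above,*

$$\liminf_{j\to\infty}\frac{\Delta^2n_j}{4^{j(m+1)}}\ge c\Big(\frac{\sqrt{\log S}}S\Big)^{2m+1}.$$

*Moreover, one such wavelet satisfies, for every $f$ as above,*

$$\limsup_{j\to\infty}\frac{\Delta^2n_j}{4^{j(m+1)}}\le C\Big(\frac{\sqrt{\log S}}S\Big)^{2m+1}.$$

*For this wavelet and $n\asymp2^{j(2r+1)}$, the estimator $\hat s_j$ is strongly consistent.*

*Proof.* By (5.1), $4^{j(m+1)}/n_j=\Delta^2F_{\psi,m}(2^ja)+o(1)$. The two bounds follow from Theorem 3.1. Consistency follows from (5.2), since $\kappa_m(\psi)>0$ for the wavelet in Theorem 3.1 (ii). □

**Remark 5.3.** Corollary 5.2 compares wavelets at the same resolution level and is not a minimax statement. The wavelets of Section 3 obtain their gain by placing part of their spectrum at frequencies of order $\sqrt{\log S}/S$. We do not claim that they satisfy the endpoint condition (3.1) of [6]; the consistency argument above needs only $\kappa_m(\psi)>0$.
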